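\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\begin{document}

\title{Repeated revisions of pairwise comparisons under a bound on the triad measure of inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Furtado and Johnson proposed to reduce the maximum $3$-cycle product $MT$ of a pairwise comparison matrix by erasing one comparison at a time and completing optimally. We show that, to reach consistency in this way, the number of times that the same comparison must be revised is $\Theta(\log\log n)$ for the worst matrix of order $n$. The lower bound holds for every method that changes at most $n^{1-\delta}$ comparisons at a time ($\delta>0$ fixed), never lets $MT$ exceed its initial value, and reduces $\log MT$ by a fixed factor. We also find the exact price of allowing only $r$ revisions of each comparison. Every matrix $A$, of every order, can then be made consistent one comparison at a time, with $MT$ never above $MT(A)^{\kappa}$, if and only if $\kappa\geq1+1/(4^{r-1}+2^{r-1}-1)$.
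\end{abstract}

\section{Introduction}

Let $\mathcal{PC}_{n}$ be the set of $n$-by-$n$ \emph{reciprocal} matrices, that is, positive matrices $A=[a_{ij}]$ with $a_{ij}a_{ji}=1$. A pair of off-diagonal entries $a_{ij},a_{ji}$ is a \emph{comparison}. Write $c(i,j,k)=a_{ij}a_{jk}a_{ki}$, and let $MT(A)$ be the largest of these $3$-cycle products. The matrix is \emph{consistent} when $MT(A)=1$. For a partial matrix, the maximum is taken over the fully specified products. Koczkodaj's index \cite{Kocz} equals $1-1/MT$ \cite{BR}, so everything below may be restated for that index.

Furtado and Johnson \cite{FJ} proved that one missing comparison can always be supplied without increasing $MT$. They suggested using this fact on complete data: erase a comparison of a worst triad, complete, and repeat. Each step lowers $MT$ as long as the worst triad is unique. They did not determine how far such steps can go, or how much work they require.

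We call the change of one comparison a \emph{revision}. It is \emph{optimal} if the new matrix has the same $MT$ as the partial matrix in which that comparison is erased. This is the step of \cite{FJ}, except that any comparison may be chosen. A sequence of matrices is \emph{$M$-bounded} if all its members have $MT\leq M$. Thus, optimal revisions of $A$ give an $MT(A)$-bounded sequence. The \emph{multiplicity} of a sequence is the greatest number of times that a single comparison is changed in it. It counts how often a decision maker must return to the same question. If nothing is required of the intermediate matrices, multiplicity $1$ suffices for consistency. We show that no constant suffices when the inconsistency may not rise above that of the data.

In Section \ref{s3} we show that, for $n\geq4$, at most $41n^{2}$ optimal revisions make any matrix consistent, with multiplicity at most $\frac12\log\log n+5$. (Unmarked logarithms have base $2$.) In Section \ref{s4} we find the least $\kappa$ such that every $A$, of every order, can be made consistent by an $MT(A)^{\kappa}$-bounded sequence of revisions of multiplicity at most $r$. For $r=1,2,3,4$ it is $2,\frac65,\frac{20}{19},\frac{72}{71}$. Our main result, in Section \ref{s5}, is that the order $\log\log n$ cannot be improved. This remains so for arbitrary $MT(A)$-bounded sequences that change up to $n^{1-\delta}$ comparisons at once and need only reach $MT(A)^{\theta}$, for fixed $\delta>0$ and $\theta<1$. The constant in this lower bound is very small, so its content is asymptotic. Section \ref{s2} collects the tools, and Section \ref{s6} has closing remarks.

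The least number of comparisons that must be altered to reach consistency, or a given threshold, is studied in \cite{BFP1,BFP2}. No condition is placed there on intermediate matrices. Convergence of procedures that repeatedly adjust triads is proved in \cite{HK,KKSX}. We know of no earlier bound on the multiplicity. The obstruction that we find is a digraph in which every arc is bypassed by a short path. For Cayley digraphs and paths of two arcs, these correspond to the sum-full sets studied, with another aim, in \cite{LNP}.

\section{Background\label{s2}}

Digraphs are finite and have no loops, and paths and cycles are directed. The \emph{girth} is the least number of arcs in a cycle, and $d(u,v)$ is the least number of arcs in a path from $u$ to $v$. Either may be infinite. When the vertices are numbered, the arc $ij$ is \emph{forward} if $i<j$ and \emph{backward} otherwise, and its \emph{span} is $|i-j|$.

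Given $A\in\mathcal{PC}_{n}$ and $M>1$, define the \emph{cost} of $ij$ by
\[
x_{ij}=\tfrac12(1-\log_{M}a_{ij}).
\]
Costs add along paths, and $x_{ij}+x_{ji}=1$. Since $x_{ik}+x_{kj}-x_{ij}=\frac12(1-\log_{M}c(i,k,j))$, we have $MT(A)\leq M$ if and only if
\begin{equation}
x_{ij}\leq x_{ik}+x_{kj}\quad\text{for all }i,j,k. \label{tri}
\end{equation}
These are the triangle constraints of the linear ordering problem \cite{GJR}. They imply that every cycle has cost at least $1$. In a consistent matrix, a cycle with $m$ arcs has cost $m/2$.

To \emph{raise} the arc $ij$ to $t>x_{ij}$ is to make the revision after which $x_{ij}=t$. Only the products $c(i,k,j)$ increase. So (\ref{tri}) is preserved exactly when
\begin{equation}
t\leq x_{ik}+x_{kj}\quad\text{for all }k\neq i,j. \label{raise}
\end{equation}

A positive diagonal similarity changes no cycle product, and it may be applied to a whole sequence of revisions. So, for any probability vector $\omega$, we may \emph{normalize} $A$ by replacing $a_{ij}$ with $\prod_{k}c(i,j,k)^{\omega_{k}}$. Then
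\begin{equation}
x_{ij}=\sum_{k}\omega_{k}\,\sigma(i,j,k),\quad\text{in which }\sigma(i,j,k)=\tfrac12(1-\log_{M}c(i,j,k)). \label{norm}
\end{equation}
Note that $\sigma(i,j,k)+\sigma(i,k,j)=1$, and that $\sigma=\frac12$ when two indices coincide.

All of our examples come from digraphs of large girth.

\begin{lemma}
\label{matrix}If a digraph $D$ has a cycle and has girth at least $g\geq3$, then there is an inconsistent reciprocal matrix $A$, indexed by its vertices, with $a_{uv}\geq MT(A)^{1-2/g}$ for every arc $uv$.
\end{lemma}

\begin{proof}
Let $\phi(u,v)=\max\{0,1-2d(u,v)/g\}$ and $a_{uv}=2^{\phi(u,v)-\phi(v,u)}$. For $u\neq v$, at most one of $\phi(u,v)$ and $\phi(v,u)$ is positive. So $a_{uv}=2^{1-2/g}>1$ on the arcs, and $A$ is inconsistent. It remains to show that $\log c(u,v,w)\leq1$ for distinct $u,v,w$. This is clear if at most one factor exceeds $1$. If all three do, it follows from $d(u,v)+d(v,w)+d(w,u)\geq g$. If just $a_{uv}$ and $a_{vw}$ do, then
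\[
\log c(u,v,w)=\phi(u,v)+\phi(v,w)-\phi(u,w)\leq1,
\]
because $d(u,w)\leq d(u,v)+d(v,w)$.
\end{proof}

In Section \ref{s4} we need a Ramsey theorem. An \emph{ordered poset} is a finite poset together with a linear extension. An \emph{embedding} is an injection that preserves and reflects both orders.

\begin{theorem}
\label{NR}\cite{NR,PTW} For any ordered posets $P',P$ and any $k$, there is an ordered poset $Q$ with the following property. Whenever the embeddings of $P'$ in $Q$ are colored with $k$ colors, there is an embedded copy of $P$ in $Q$ such that all embeddings of $P'$ in that copy have the same color.
\end{theorem}

In Section \ref{s5} we use random Cayley digraphs, following the idea of \cite{AR}. Fix $\eta=2^{-25}$. Call a random element $\xi$ of $\mathbb{Z}_{m}$ \emph{mixing} if $|\mathbb{E}\chi(\xi)|\leq\eta$ for every nontrivial character $\chi$. If $u$ is uniform and independent of such a $\xi$, Parseval's identity gives
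\begin{equation}
\left|\Pr(u\in U,\ u+\xi\in U')-\frac{|U||U'|}{m^{2}}\right|\leq\eta\quad\text{for all }U,U'\subseteq\mathbb{Z}_{m}. \label{mix}
\end{equation}
If $\xi_{1},\ldots,\xi_{l}$ are independent and uniform in $\mathbb{Z}_{m}$, Hoeffding's inequality, applied to the real and imaginary parts, gives
\begin{equation}
\Pr\left(\max_{\chi\neq1}\Bigl|\frac1l\sum_{i}\chi(\xi_{i})\Bigr|>\frac{\eta}{2}\right)\leq4m\,e^{-\eta^{2}l/16}. \label{hoef}
\end{equation}

\section{Reaching consistency: optimal revisions\label{s3}}

By (\ref{raise}), a cheap arc cannot be raised much while a path of two cheap arcs joins its ends. Call a digraph \emph{bypassed} if it has an arc and, for every arc $uv$, there is a vertex $z$ such that $uz$ and $zv$ are arcs. Such a digraph must have a fairly short cycle.

\begin{lemma}
\label{girth}A bypassed digraph on $n$ vertices has girth $g\leq4\log(4n)$.
\end{lemma}

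\begin{proof}
Let $F(u,v)=\sum_{w}(\frac23)^{d(u,w)+d(w,v)}$, with $(\frac23)^{\infty}=0$. Choose an arc $uv$ that minimizes $F$, and arcs $uz$ and $zv$. The terms $w=u,v,z$ give $F(u,v)\geq\frac{16}{9}$.

We have $d(w,v)\leq d(w,z)+1$ and $d(u,w)\leq d(z,w)+1$. So the $w$-terms of $F(u,z)$ and $F(z,v)$ are each at most $\frac32$ times the $w$-term of $F(u,v)$. If $w\neq z$, one of the two is at most $(\frac23)^{g/2}$, since $d(w,z)+d(z,w)\geq g$. If $w=z$, both are $\frac23$. Hence
\[
2F(u,v)\leq F(u,z)+F(z,v)\leq\tfrac32F(u,v)+\tfrac23+n(\tfrac23)^{g/2}.
\]
Thus $n(\frac23)^{g/2}\geq\frac29$. Equivalently, $(\frac94)^{g/4-1}\leq2n$, and the claim follows.
\end{proof}

The logarithmic order is attained.

\begin{example}
\label{Bg}For $g\geq3$, let $B_{g}$ have vertex set $\mathbb{Z}_{2^{g}-1}$ and arcs $u\rightarrow u+2^{s}$, with $s$ taken modulo $g$. It is bypassed, as $2^{s}=2^{s-1}+2^{s-1}$. In a nonempty sum of fewer than $g$ powers of $2$, merge equal terms until all are distinct. The result lies strictly between $0$ and $2^{g}-1$. So $B_{g}$ has girth at least $g$.

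The matrix built from $B_{g}$ in the proof of Lemma \ref{matrix} is a circulant with $MT\leq2$, and its natural consistent approximation has all entries $1$. Yet, for $g\geq5$, changing the entry on any one arc to $1$ creates the $3$-cycle product $2^{2-4/g}>2$.
\end{example}

Once all costs are positive, they can be raised geometrically. From now on, let
\[
N_{r}=4^{r-1}+2^{r-1}.
\]
A \emph{forward sweep to level $\ell$} raises to $\ell$, in some order, all forward arcs of cost less than $\ell$. Backward sweeps are defined in the same way.

\begin{lemma}
\label{sweep}Suppose that $MT(A)\leq M$, that all costs are at least $\varepsilon>0$, and that $0<t\leq\min\{\frac12,N_{r}\varepsilon\}$. Then an $M$-bounded sequence of revisions of multiplicity at most $r$ makes all costs at least $t$. It consists of $2r$ sweeps, whose levels are at most $t$ and have sum at most $5N_{r}\varepsilon$.
\end{lemma}

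\begin{proof}
Say that the state is $(f,b)$ if all forward costs are at least $\min\{f\varepsilon,t\}$ and all backward costs are at least $\min\{b\varepsilon,t\}$. Let $f'=f+\max\{f,b\}$ and $\ell=\min\{f'\varepsilon,t\}$. We claim that a forward sweep to level $\ell$ can be ordered so that (\ref{raise}) always holds.

Consider a forward arc $ij$ and a path $i\rightarrow k\rightarrow j$. If $i<k<j$, the path has two forward arcs of smaller span. Otherwise it has a backward arc and a forward arc of greater span. If $f\leq b$, sweep by increasing span. A path of the first kind then has an arc whose cost is already at least $\ell$, and one of the second kind costs at least $\min\{(f+b)\varepsilon,t\}=\ell$. If $f>b$, sweep by decreasing span. A path of the first kind then costs at least $\min\{2f\varepsilon,t\}=\ell$, and one of the second kind has an arc whose cost is already at least $\ell$. This proves the claim.

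A cost that falls during the sweep becomes $1-\ell\geq\frac12$. So the new state is $(f',b)$. Backward sweeps are symmetric. Now make $r-1$ forward sweeps, then $r$ backward sweeps, and then one forward sweep. The state changes as
\[
(1,1)\rightarrow(2^{r-1},1)\rightarrow(2^{r-1},N_{r})\rightarrow(N_{r}+2^{r-1},N_{r}).
\]
The levels have sum at most $(2^{r}+2N_{r}+2N_{r})\varepsilon\leq5N_{r}\varepsilon$. Only arcs of initial cost less than $\frac12$ are ever raised. So each comparison takes part in sweeps of one direction only, and it is revised at most $r$ times.
\end{proof}

\begin{theorem}
\label{upper}Let $n\geq4$. Every $A\in\mathcal{PC}_{n}$ can be made consistent by at most $41n^{2}$ optimal revisions, with multiplicity at most $\frac12\log\log n+5$.
\end{theorem}

\begin{proof}
We may assume that $M=MT(A)=c(1,2,3)>1$. Normalize with $\omega_{k}=\frac14+\frac{1}{4n}$ for $k\leq3$ and $\omega_{k}=\frac{1}{4n}$ otherwise. By (\ref{norm}), all costs are nonnegative and $x_{12},x_{23},x_{31}\geq\frac14$. These three have sum $1$, so each is at most $\frac12$. Hence no arc within $\{1,2,3\}$ costs less than $\frac14$.

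Few arcs are very cheap. Indeed, fix $i$ and $\ell>0$, and let $V=\{j:x_{ij}<\ell\}$ have total weight $\omega(V)$. Then
\[
\tfrac12\omega(V)^{2}=\sum_{j,k\in V}\omega_{j}\omega_{k}\,\sigma(i,j,k)\leq\sum_{j\in V}\omega_{j}x_{ij}\leq\ell\,\omega(V).
\]
So $|V|\leq8\ell n$, and at most $8\ell n^{2}$ arcs cost less than $\ell$. For $\ell\leq\frac14$, this stays true when arcs are raised to values at most $\frac14$. We now proceed in four stages.

First, let $\varepsilon=1/(4\log(4n))$. A cycle of arcs of cost less than $\varepsilon$ has more than $1/\varepsilon$ arcs. By Lemma \ref{girth}, the digraph of such arcs is not bypassed. So, while it has an arc, one of its arcs may be raised to $\varepsilon$ in accordance with (\ref{raise}). After at most one revision of each comparison, all costs are at least $\varepsilon$.

Second, let $r$ be least with $N_{r}\geq\log(4n)$, and apply Lemma \ref{sweep} with $t=\frac14$. Here $r\geq2$ and $N_{r}\leq4N_{r-1}<1/\varepsilon$, so this takes at most $40n^{2}$ revisions. Also $4^{r-2}<\log(4n)\leq2\log n$, so that $r<\frac12\log\log n+3$.

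Third, all entries now lie in $[M^{-1/2},M^{1/2}]$. Change the comparisons not within $\{1,2,3\}$ to $1$, one at a time. A $3$-cycle product with a factor $1$ is at most $M$, so the sequence remains $M$-bounded. Up to this point the triad $\{1,2,3\}$ has not been touched. Hence every matrix and every partial matrix involved has $MT=M$, and all the revisions are optimal.

Finally, $a_{12},a_{23},a_{31}\geq1$, and after a cyclic relabeling the largest of them is $\alpha=a_{23}$. Set, in turn, $a_{12}=1/\alpha$, $a_{31}=1$, $a_{23}=1$ and $a_{12}=1$. After each of the first three steps, $MT=\alpha$. This value is attained on a triad that contains the index $4$ and avoids the revised comparison, so these steps are optimal. The last step gives a consistent matrix.

In all, there are at most $41n^{2}$ revisions, and the multiplicity is at most $r+2$.
\end{proof}

The order $n^{2}$ is necessary. If no cycle on three or more vertices has product $1$, the comparisons that are never revised form a forest, so at least $\binom{n-1}{2}$ revisions are needed. No assumption about ties is made in Theorem \ref{upper}. On the other hand, $MT$ need not drop at each step, and in our sequence it drops only in the last stage.

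\section{Reaching consistency: bounded multiplicity\label{s4}}

Suppose now that each comparison may be revised only $r$ times, whatever the order of the matrix. How much inconsistency must be tolerated on the way? It turns out that the sweeps of Lemma \ref{sweep} give the best possible answer. We first check that they were arranged in the best order.

\begin{lemma}
\label{game}Starting from $(1,1)$, let a move increase one coordinate of a pair by at most the larger of the two coordinates. If each coordinate is moved at most $r$ times, then at the end the smaller is at most $N_{r}$ and the larger is at most $4^{r}$.
\end{lemma}

\begin{proof}
A move at most doubles the maximum, which gives the second claim. By monotonicity, we may assume that each coordinate is moved exactly $r$ times, always by the full amount. The final minimum is at most the maximum $m$ after $2r-1$ moves. Record these moves as a word in $\mathsf{F}$ and $\mathsf{B}$, beginning, say, with $\mathsf{F}$. Each letter occurs at least $r-1$ times. If $r=1$, then $m=2$. If $r=2$, the words $\mathsf{FFB},\mathsf{FBF},\mathsf{FBB}$ give $5,5,6$.

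Let $r\geq3$. If the word is $\mathsf{F}^{s}\mathsf{B}^{2r-1-s}$, then $s\geq r-1$ and $m=(2^{s}+1)2^{2r-2-s}\leq N_{r}$. Otherwise it begins with $\mathsf{F}^{s}\mathsf{B}^{t}\mathsf{F}$, $t\geq2$, or with $\mathsf{F}^{s}\mathsf{B}\mathsf{F}^{t}\mathsf{B}$, $t\geq1$. The maxima after these prefixes are, respectively,
\[
(2^{s}+1)2^{t-1}+2^{s}\leq2^{s+t}\quad\text{and}\quad(2^{s+1}+1)2^{t-1}+2^{s}+1\leq2^{s+t+1}.
\]
In either case a prefix of $l$ moves gives at most $2^{l-1}$. So $m\leq2^{2r-2}<N_{r}$.
\end{proof}

An arbitrary sequence of revisions need not treat all forward arcs alike. The next lemma forces it to do so somewhere. Its encoding of distances by posets is adapted from the one used for metric spaces by Ma\v{s}ulovi\'{c} \cite{Mas}.

\begin{lemma}
\label{ramsey}Let $B$ be a digraph with numbered vertices and girth at least $g\geq3$, and let $k\geq1$. There is a digraph $D$ of girth at least $g$ such that every $k$-coloring of its arcs admits a copy of $B$ whose forward arcs share one color and whose backward arcs share one color.
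\end{lemma}

\begin{proof}
Let $I=\{0,\ldots,g-2\}$. On $V(B)\times I$, put $(u,\alpha)\preceq(v,\beta)$ when $d(u,v)\leq\beta-\alpha$. This is a partial order. Ordering by the second coordinate, and then by the first, extends it linearly and gives an ordered poset $P$.

If $uv$ is an arc, then $d(v,u)\geq g-1$. So $\{u\}\times I$ and $\{v\}\times I$ are chains, $(u,\alpha)\preceq(v,\beta)$ exactly when $\alpha<\beta$, and no $(v,\beta)$ is below any $(u,\alpha)$. Thus, the ordered poset on these two chains depends only on whether $uv$ is forward or backward. Call it $P_{+}$ or $P_{-}$ accordingly.

By two applications of Theorem \ref{NR}, there is an ordered poset $Q$ such that any $k$-colorings of the embeddings of $P_{+}$ and of $P_{-}$ are each constant on one common copy of $P$. Let the vertices of $D$ be the chains $\xi_{0}\prec\cdots\prec\xi_{g-2}$ of $Q$. Let $\xi\zeta$ be an arc when $(u,\alpha)\mapsto\xi_{\alpha}$, $(v,\alpha)\mapsto\zeta_{\alpha}$ embeds $P_{+}$ or $P_{-}$. A coloring of the arcs colors these embeddings, and the resulting copy of $P$ gives the desired copy of $B$.

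Finally, if $\xi\zeta$ is an arc, a path of $m\leq g-2$ arcs from $\zeta$ to $\xi$ would give $\zeta_{0}\preceq\xi_{m}$, which is impossible. So $D$ has girth at least $g$.
\end{proof}

\begin{theorem}
\label{exact}Let $r\geq1$ and $\kappa\geq1$. Every reciprocal matrix $A$, of every order, can be made consistent by an $MT(A)^{\kappa}$-bounded sequence of revisions of multiplicity at most $r$ if and only if
\begin{equation}
\kappa\geq\frac{N_{r}}{N_{r}-1}=1+\frac{1}{4^{r-1}+2^{r-1}-1}. \label{kappa}
\end{equation}
\end{theorem}

\begin{proof}
Only inconsistent $A$ matter, and we compute costs with $M=MT(A)^{\kappa}$. Let $\varepsilon_{0}=\frac12(1-1/\kappa)$, so that (\ref{kappa}) says $N_{r}\varepsilon_{0}\geq\frac12$. Suppose that this holds. After any normalization, all costs are at least $\varepsilon_{0}$. Lemma \ref{sweep} makes them all at least $\frac12$, and then every entry is $1$.

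Suppose that (\ref{kappa}) fails. Choose $\varepsilon>\varepsilon_{0}$ with $N_{r}\varepsilon<\frac12$. Then choose $g\geq3$ so large that, with $m=2^{g}-1$,
\[
\varepsilon_{0}+1/g\leq\varepsilon\quad\text{and}\quad(mN_{r}+4^{r})\varepsilon<m/2.
\]
Let $B$ consist of two disjoint copies of $B_{g}$, one numbered in the order $0,1,\ldots,m-1$ and the other in the reverse order. Then $B$ is bypassed. It has an $m$-cycle with just one backward arc, and an $m$-cycle with just one forward arc. Take $D$ from Lemma \ref{ramsey}, the colors being the subsets of $J=\{2,\ldots,2^{2r+1}\}$, and take $A$ from Lemma \ref{matrix}. Every arc of $D$ has cost at most $\varepsilon_{0}+1/g\leq\varepsilon$.

Consider any $M$-bounded sequence of revisions of $A$ of multiplicity at most $r$. The \emph{height} of an arc, at a given time, is the least positive integer $h$ for which its cost is at most $h\varepsilon$. Color each arc of $D$ by the set of heights in $J$ that it ever has. This set has at most $r$ elements. Pass to the copy of $B$ given by Lemma \ref{ramsey}. Let $f$ and $b$ be the greatest heights attained so far by its forward arcs and by its backward arcs. Initially $(f,b)=(1,1)$.

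A revision affects at most one arc of $D$. A forward arc of $B$ is bypassed by two arcs, at least one of them forward. So, by (\ref{tri}), a revision increases $f$ by at most $\max\{f,b\}$. The same holds for $b$. Thus, the increases are moves in the sense of Lemma \ref{game}. The values produced by the first $2r+1$ moves lie in $J$. Those of $f$ are then distinct members of the forward color, and those of $b$ are distinct members of the backward color. Hence there are at most $2r$ moves, and at most $r$ of each coordinate.

By Lemma \ref{game}, one of the two $m$-cycles has final cost at most $(mN_{r}+4^{r})\varepsilon<m/2$. So the final matrix is not consistent.
\end{proof}

\section{A lower bound for the multiplicity\label{s5}}

With $\kappa=1$, Theorem \ref{exact} already shows that the multiplicity in Theorem \ref{upper} cannot be bounded by a constant. It gives no useful rate, because it rests on a Ramsey theorem. To obtain the right rate, we construct a digraph of large girth and moderate size that has bypasses in a robust sense.

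Given a linear order on the arcs of a digraph, call an arc $uv$ \emph{premature} if there is a path of three arcs from $u$ to $v$, all of which come later than $uv$.

\begin{lemma}
\label{robust}For every sufficiently large $g$, there are a digraph $D$ and a probability measure $\mu$ on its arcs with the following properties. The digraph has at most $2^{g^{3}}$ vertices, has a cycle, and has girth at least $g$. For every linear order on its arcs, the premature arcs have measure at least $\eta/10$.
\end{lemma}

\begin{proof}
\emph{An auxiliary digraph.} Take a prime $p$ with $g^{3g}\leq p\leq2g^{3g}$, and choose $g^{2}$ independent uniform elements of $\mathbb{Z}_{p}$. There are at most $g^{2g}$ nonempty sums of fewer than $g$ of them, repetitions allowed, and each is zero with probability $1/p$. By this and (\ref{hoef}), with probability tending to $1$ the elements are distinct, no such sum is zero, and a uniform element of the resulting set $S$ is mixing. Fix such an $S$.

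Let $H$ be the digraph on $\mathbb{Z}_{p}$ with arcs $y\rightarrow y+s$, $s\in S$. It has girth at least $g$. Moreover, any set of at least $\frac{9}{10}$ of its arcs contains a cycle. Indeed, by (\ref{mix}), for any numbering of the vertices more than $\frac1{10}$ of the arcs go from the later half to the earlier half.

\emph{The construction.} Take a prime $q$ with $p^{7g}\leq q\leq2p^{7g}$. Then $q\leq2^{g^{3}}$ for large $g$. Choose independent uniform $h_{i}(y)\in\mathbb{Z}_{q}$ for $i,y\in\mathbb{Z}_{p}$. For each arc $ij$ of $H$, the \emph{labels of type $ij$} are
\begin{equation}
h_{i}(y+s)-h_{i}(y)+h_{j}(z')-h_{j}(z),\qquad y,z,z'\in\mathbb{Z}_{p},\ s\in S. \label{label}
\end{equation}
There are at most $p^{6}$ such expressions in all. Let $D$ have vertex set $\mathbb{Z}_{q}$, with an arc $uv$ whenever $v-u$ is a label.

Consider a nonempty sum of fewer than $g$ expressions (\ref{label}). Their types contain no cycle of $H$, so some $i$ is the tail of one of these types and the head of none. Then $h_{i}$ enters the sum only through terms $h_{i}(y+s)-h_{i}(y)$. The corresponding arcs $y\rightarrow y+s$ again contain no cycle. So some $h_{i}(y)$ has a coefficient between $-(g-1)$ and $-1$, and the sum is uniform in $\mathbb{Z}_{q}$. Hence $D$ has no loop and has girth at least $g$, with probability at least $1-p^{6g}/q$.

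For fixed $i$ and $s$, the $p-1$ differences $h_{i}(y+s)-h_{i}(y)$ with $y\neq0$ are taken along a path, so they are independent and uniform. Apply (\ref{hoef}) to them, and note that $\eta/2+1/p\leq\eta$. With probability tending to $1$, for all $i$ and $s$,
\begin{equation}
h_{i}(y+s)-h_{i}(y),\text{ with }y\text{ uniform, is mixing.} \label{hmix}
\end{equation}
Fix the $h_{i}$ so that this and the girth bound hold. As a finite Cayley digraph, $D$ has a cycle. Let $\mu_{ij}$ be the law of the arc with tail $u$ and label (\ref{label}), when $u,y,s,z,z'$ are independent and uniform. Let $\mu$ be the average of $\mu_{ij}$ over the arcs of $H$.

\emph{A first moment in the order.} Fix an order on the arcs of $D$, and let $X$ be the set of premature arcs. Suppose that $\mu(X)<\eta/10$. Then $\mu_{ij}(X)\leq\eta$ for at least $\frac9{10}$ of the arcs of $H$, and so for all arcs of some cycle $C$ of $H$. Put $\beta=2^{-18}$. Let $E$ be the shortest initial segment of the order such that $\mu_{ij}(E)\geq\beta$ for some arc $ij$ of $C$. Fix this $ij$, and let $jk$ be the next arc of $C$. A single arc has $\mu_{jk}$-measure at most $1/q$, so $\mu_{jk}(E)\leq2\beta$. We will deduce that $\mu_{ij}(E)<\beta$.

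For a pair $(o,z)\in\mathbb{Z}_{q}\times\mathbb{Z}_{p}$, write $[o,z]$ for the vertex $o+h_{j}(z)$. For $s_{1},s_{2}\in S$ and $w,w'\in\mathbb{Z}_{p}$, the digraph $D$ has the path
\begin{equation}
[o,z]\ \rightarrow\ [o,z+s_{1}]+h_{k}(w')-h_{k}(w)\ \rightarrow\ [o,z+s_{1}+s_{2}]. \label{path}
\end{equation}
We say that it starts at the pair $(o,z)$ and ends at the pair $(o,z+s_{1}+s_{2})$, and we count such paths by their parameters. When all parameters are uniform, each of the two arcs has law $\mu_{jk}$. So the path meets $E$ with probability at most $4\beta$.

Call a pair \emph{weak} if more than half of the paths starting at it, or more than half of those ending at it, meet $E$. Call $(o,z)$ \emph{bad} if it is weak, or if more than $\frac1{16}$ of the pairs $(o,\cdot)$ are weak. By Markov's inequality, the weak pairs have density at most $16\beta$, and the bad pairs have density at most $272\beta$.

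A random arc with law $\mu_{ij}$ may be written as
\[
e:\ [o,z]\rightarrow[o',z'],\qquad o'=o+h_{i}(y+s)-h_{i}(y),
\]
with $o,y,s,z,z'$ independent and uniform. Apply (\ref{hmix}) and (\ref{mix}) for fixed $s,z,z'$, and then average. This gives
\begin{equation}
\Pr\bigl((o,z)\text{ and }(o',z')\text{ are both bad}\bigr)\leq(272\beta)^{2}+\eta. \label{both}
\end{equation}

\emph{Arcs with an end that is not bad.} We claim that
\begin{equation}
\Pr\bigl(e\in E\text{ and }(o',z')\text{ is not bad}\bigr)\leq21\eta. \label{one}
\end{equation}
Condition on $o,y,s,z$, and write $e=e(z')$. If more than $\frac1{16}$ of the pairs $(o',\cdot)$ are weak, the event cannot occur. The case in which $e(z')\in X$ for more than $\frac1{16}$ of the $z'$ has probability at most $16\eta$. In the remaining case, the set
\[
Z=\{z':(o',z')\text{ is weak or }e(z')\in X\}
\]
has density at most $\frac18$ in $\mathbb{Z}_{p}$. List the set $Y=\{z'\notin Z:e(z')\in E\}$ according to the order of the arcs $e(z')$, breaking ties arbitrarily.

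Let $z'\in Y$. Since $(o',z')$ is not weak, for at least half of the $(s_{1},s_{2})\in S^{2}$ some path (\ref{path}) from $[o',z'-s_{1}-s_{2}]$ to $[o',z']$ avoids $E$. Both of its arcs come later than $e(z')$. Preceded by $e(z'-s_{1}-s_{2})$, they join the ends of $e(z')$. As $g>3$, these three arcs form a path that does not use $e(z')$. But $e(z')$ is not premature, so $e(z'-s_{1}-s_{2})$ comes earlier than $e(z')$, and it lies in $E$. Therefore $z'-s_{1}-s_{2}$ is in $Z$ or is an earlier member of $Y$.

Let $Y'$ be an initial part of $Y$ of density $\rho\leq\frac18$. For uniform $s_{1},s_{2}$, the element $-s_{1}-s_{2}$ is mixing. So (\ref{mix}) gives
\[
\frac{\rho}{2}\leq\Pr\bigl(z'\in Y',\ z'-s_{1}-s_{2}\in Y'\cup Z\bigr)\leq\frac{\rho}{4}+\eta,
\]
and $\rho\leq4\eta$. Since $4\eta+1/p<\frac18$, the whole of $Y$ has density at most $4\eta$. In the present case, the event in (\ref{one}) requires $z'\in Y$ or $e\in X$. Its total probability is thus at most $16\eta+4\eta+\eta$, which proves (\ref{one}).

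The same bound holds with $(o,z)$ in place of $(o',z')$. For this, condition on $o,y,s,z'$, write $e=e(z)$, and use the paths starting at $(o,z)$, followed by the arc $e(z+s_{1}+s_{2})$. Adding the two bounds to (\ref{both}), we get
\[
\mu_{ij}(E)\leq(272\beta)^{2}+43\eta<\frac{\beta}{2}+\frac{\beta}{2},
\]
contrary to the choice of $E$.
\end{proof}

We can now prove the main result. The idea is that a premature arc cannot jump far past a threshold, so it must spend a revision near that threshold.

\begin{theorem}
\label{lower}Fix $0\leq\theta<1$ and $0<\delta\leq1$. For every sufficiently large $n$, there is a nonempty open set of inconsistent matrices $A\in\mathcal{PC}_{n}$ with the following property. Every $MT(A)$-bounded sequence that leads from $A$ to a matrix with $MT\leq MT(A)^{\theta}$, and changes at most $n^{1-\delta}$ comparisons at each step, has multiplicity at least $2^{-32}\log\log n$.
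\end{theorem}

\begin{proof}
Let $g=\lfloor(\log n)^{1/4}\rfloor$, and take $D$ and $\mu$ from Lemma \ref{robust}. The number of vertices of $D$ is $q\leq2^{g^{3}}=n^{o(1)}$. Let $A_{0}$ be the matrix given for $D$ by Lemma \ref{matrix}. Split the $n$ indices into $q$ classes, each of size at least $n/(2q)$, one for each vertex of $D$. Let $a_{uv}$ be the entry of $A_{0}$ indexed by the classes of $u$ and $v$. Then $M=MT(A)=MT(A_{0})>1$, and $x_{uv}\leq1/g$ whenever the classes of $u$ and $v$ form an arc. We use only that $MT(A)>1$ and that these costs are less than $2/g$. Both conditions persist in a neighborhood of $A$.

Take a sequence as in the statement, of multiplicity $r$. We may assume that $r\leq\log\log n$. Choose one index from each class, uniformly and independently. There are at most $rn^{3-\delta}$ ways to select a step and two different comparisons changed in it. Two comparisons involve at least three indices, so all their indices are chosen with probability at most $(2q/n)^{3}$. For large $n$ we have $8rq^{3}n^{-\delta}<1$. So, for some choice, each step changes at most one comparison of the chosen principal submatrix. We restrict the sequence to that submatrix. It is now an $M$-bounded sequence of revisions, indexed by the vertices of $D$, in which the arcs of $D$ start with cost less than $2/g$.

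Fix $t$ with $2/g\leq t<(1-\theta)/2$. The product along a cycle $v_{1}\cdots v_{m}v_{1}$ equals $\prod_{l}c(v_{l},v_{l+1},w)$, for any index $w$. In the final matrix this is at most $M^{\theta m}$, so the cycle has cost at least $m(1-\theta)/2>mt$. Hence the arcs of $D$ whose cost never exceeds $t$ contain no cycle. Number the vertices so that all these arcs are forward.

Order the arcs of $D$ as follows. First list those whose cost ever exceeds $t$, by the time at which it first does so. Then list the others by increasing span. An arc in the second group is not premature: a later path joining its ends would consist of arcs of the second group with smaller span, and those come earlier. So a premature arc is in the first group. When its cost first exceeds $t$, the three arcs of its later path still cost at most $t$ each. By (\ref{tri}), its cost is then in $(t,3t]$. By Lemma \ref{robust}, the arcs whose cost at some time lies in $(t,3t]$ have measure at least $\eta/10$.

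Apply this with $t=2\cdot3^{s}/g$, for all integers $s$ with $0\leq s<\log_{3}((1-\theta)g/4)$. The intervals $(t,3t]$ are disjoint and contain no initial cost of an arc of $D$. So each arc visits at most $r$ of them. Averaging with respect to $\mu$, we obtain, for large $n$,
\[
r\geq\frac{\eta}{10}\log_{3}\frac{(1-\theta)g}{4}\geq\frac{\eta}{70}\log\log n\geq2^{-32}\log\log n,
\]
as claimed.
\end{proof}

Since the set of examples is open, it contains matrices with no ties among their triads. So the obstruction is present under the hypothesis made in \cite{FJ}. The bound $n^{1-\delta}$ on the size of a step cannot be replaced by $n-2$.

\begin{example}
Let $A\in\mathcal{PC}_{n}$. For $v=2,\ldots,n$ in turn, replace $a_{vj}$ by $a_{v1}a_{1j}$, for all $j\neq1,v$ at once. After this step $c(v,j,k)=c(1,j,k)$ for all $j,k\neq v$, so $MT$ has not increased. The first row is never changed, and each other comparison receives its final value the first time it is treated. Thus, consistency is reached with multiplicity $1$.
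\end{example}

\section{Conclusions\label{s6}}

We have determined two limits on reducing $MT$ one comparison at a time. 1) Let $R(n)$ be the least $r$ such that every matrix in $\mathcal{PC}_{n}$ can be made consistent by optimal revisions with multiplicity at most $r$. By Theorems \ref{upper} and \ref{lower}, for large $n$,
\[
2^{-32}\log\log n\leq R(n)\leq\tfrac12\log\log n+5.
\]
The same bounds hold if all $MT(A)$-bounded sequences of revisions are allowed. 2) If the multiplicity is limited to $r$ for all orders, the inconsistency that must be tolerated on the way is given exactly by (\ref{kappa}). We have not tried to optimize the constant $2^{-32}$, and we do not know whether $R(n)/\log\log n$ tends to $\frac12$.

\end{document}
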